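# Lower Bounds on the Time Needed to Learn Profitable Keywords in Search-Based Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract**

An advertiser learns what a keyword earns only from clicks, and her keywords compete for the clicks that one day's budget can buy. We quantify the resulting delay in the model of Rusmevichientong and Williamson, where clickthru rates are unknown and expected profits are an unknown linear function of $Q$ features. We assume Poisson traffic and profit-to-cost ratios in $[0,1]$. For $\epsilon\le 1/64$, every policy that comes within $\epsilon$ of the optimal profit regardless of the number of keywords needs at least $(1-16\epsilon)Q+\log_2(1/\epsilon)-9$ periods. This holds for every budget, even when profits are observed without noise. When the budget is sufficiently large relative to the cost of each keyword, $(1+\epsilon)Q+\log_2(1/\epsilon)+10$ periods suffice. With $N$ keywords, each costing at most $1/k$ of the budget, noise-free profits and fixed accuracy, the optimal number of periods is $\Theta(\min\{Q,\ \ln N/\ln(1+k\ln N/Q)\})$, provided that $k$ exceeds a constant and $N\ge (kQ)^2$.

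## 1 Introduction

A user of a search-based advertising service chooses keywords each day and pays for clicks until her budget runs out. She knows neither how often each ad will be clicked nor how much a click will earn. If profits are described by a few features, she might expect a large budget to reveal all of their coefficients in a single day. However, she cannot dictate how the budget is divided. One group of keywords may consume it before the others receive a click, and balancing the groups requires the clickthru rates that she does not know.

Rusmevichientong and Williamson [9] introduced a model of this problem and proposed accepting a small bias in exchange for fast convergence. For known profits, their convergence rate depends on the number of top-ranked keywords needed to fill the budget, rather than on the total number $N$. For profits that are linear in $Q$ features, they probe $Q$ keywords one at a time. This takes $O(Q\log(NT))$ periods for horizon $T$, with a factor depending on the noise and on the gaps between profit-to-cost ratios. Their guarantee [9, Theorem 3] assumes that every probed keyword receives enough clicks.

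We ask how far this can be improved when that assumption is dropped and arbitrary policies are allowed. We take traffic to be Poisson and let $k$ denote the size of the budget relative to the cost of a keyword. There are three results, the first two for profit-to-cost ratios in $[0,1]$.

1) **Arbitrarily many keywords.** Reaching a small bias $\epsilon$ requires $(1-O(\epsilon))Q+\log_2(1/\epsilon)-O(1)$ periods for every $k$. Our algorithm matches this for sufficiently large $k$, up to an additive constant when $\epsilon\le 1/Q$. In the worst case, a period can reveal one coefficient or halve the bias, but cannot do both.

2) **A given number of keywords.** For fixed $\epsilon$ and $N\ge(kQ)^2$, we determine the optimal time up to a constant factor. This needs $k$ above a constant when profits are noise-free, and above a polynomial in $Q$ and the noise level otherwise. For $k\ge Q^2$ the answer is $\min\{Q,\log_k N\}$, a minimum in place of the product in [9].

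3) **Unbounded ratios.** With any positive noise and no bound on the ratios, the product returns. For fixed $k$ and large $N\ge (kQ)^2$, it is necessary up to a factor $O(\log 2Q+\log\log N)$.

The closest lower bound we know is that of Takemura et al. [10] for linear semi-bandits, where a learner loses a number of rounds proportional to the dimension. Their instances change the available arms over time, so new coordinates cannot be observed earlier. Chan et al. [5] obtain a similar burn-in term in upper bounds for parallel contextual bandits. Our market is stationary, and every keyword is available from the first day. Muthukrishnan, Pál, and Svitkina [8] study keyword selection with known distributions. Chen, Wang, and Zhou [6] obtain regret independent of the number of items in assortment planning with known revenues.

We borrow several tools. Hiding a rate among many orders of magnitude is familiar from lower bounds for radio networks [2]. Our algorithm selects uncertain actions as in [3], uses a barycentric spanner [4], and searches over profit levels as in [6]. Its analysis uses a standard determinant argument [1] and a sampling argument in the spirit of Clarkson [7].

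Section 2 gives the model. Section 3 presents the lower bounds, Section 4 the algorithm, and Section 5 the case of unbounded ratios. The main proofs are in the appendix.

## 2 Problem Formulation

There are $N$ keywords, and the budget in each period is 1. A period has $\mu$ queries on average, each independently for keyword $i$ with probability $\lambda_i$. The advertiser selects a set $A_t$ before period $t$. A query for $i\in A_t$ produces an impression if the balance is at least $c_i>0$, and the impression is clicked with probability $p_i$. A click costs $c_i$ and yields an independent Gaussian profit with mean $\pi_i$ and variance $\sigma_i^2\ge0$. Write
$$r_i=\pi_i/c_i,\qquad m_i=\mu\lambda_ip_ic_i,\qquad m(A)=\sum_{i\in A}m_i .$$

**Assumption 1** *For integers $k,Q\ge1$ and a number $\sigma\ge0$:*

*(a) The number of queries in each period is Poisson.*

*(b) For every $i$, $c_i\le 1/k$ and $\mu\lambda_ic_i\le 1/k$.*

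*(c) For every $i$, $r_i=x_i'\gamma\in[0,1]$ and $\sigma_i\le\sigma c_i$, where $x_i,\gamma\in\mathbb R^Q$.*

Part (b) follows from Assumption 1(c) of [9], imposed on all keywords, with our $k$ equal to their $\lfloor k^{1-\alpha}\rfloor$. Part (c) is their linear model with bounded ratios.

A policy knows everything except $\gamma$ and the $p_i$. It may randomize, and it sees all past queries, impressions, clicks and profits. Let $Z_A$ be the profit of one period with set $A$, and let $Z^*=\max_AE[Z_A]\le1$.

**Definition 1** *The learning time $T^*(\epsilon,N)$ is the least $t$ for which some policy has $E[Z_{A_t}]\ge Z^*-\epsilon$ on every instance satisfying Assumption 1 with at most $N$ keywords. Let $T^*(\epsilon,\infty)=\sup_NT^*(\epsilon,N)$.*

This also governs the average profit studied in [9]. Keeping such a set $A_t$ gives average profit at least $Z^*-\epsilon-t/T$ over $T$ periods. Conversely, guaranteeing an average of $Z^*-\epsilon$ requires $T\ge T^*(\epsilon,N)$, because a policy can use a uniformly random one of $A_1,\dots,A_T$ in period $T$.

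We identify a period with $[0,1]$ and give its queries sorted uniform arrival times, which a policy can generate itself. A *potential click* is a query for a selected keyword that would be clicked if the ad were shown. The potential clicks of different keywords form independent Poisson processes with rates $\mu\lambda_ip_i$.

## 3 Lower Bounds When Clickthru Rates and Profits Are Both Unknown

All instances in this section have $c_i=1/k$, $\mu\lambda_i=1$ and $\sigma_i=0$. The budget therefore buys exactly the first $k$ potential clicks.

### 3.1 An Arbitrary Number of Keywords

**Theorem 1** *For all $k,Q,\sigma$ and $0<\epsilon\le1/64$,*
$$T^*(\epsilon,\infty)\ \ge\ (1-16\epsilon)Q+\log_2(1/\epsilon)-9 .$$

The proof, in Appendix A, uses groups of keywords whose clickthru rates are uncertain over very wide ranges. Whatever part of an unexplored group is selected, it almost always either receives no click or shuts out all later groups. The construction needs an enormous number of keywords, so we next consider a given $N$.

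### 3.2 A Given Number of Keywords

**Theorem 2** *Let $H\ge2$ be an integer, $y=k\ln H/Q$, and*
$$\varphi=\begin{cases}k/Q,& y\le1,\\[2pt] 1/Q+(2+\ln y)/\ln H,& y>1.\end{cases}$$

*(a) There is a distribution over instances with $N=QkH$ keywords, $Q$ features and $Z^*\ge1-1/(2\sqrt k)$ on which every policy has $E[Z_{A_t}]\le t\varphi$ for all $t$.*

*(b) The same holds, with $2Q$ features and the bound $2t\varphi$, for instances whose $k$ keywords of highest ratio have total expected cost exactly 1.*

### 3.3 Discussion of Theorem 2

The instances in part (a), given in Appendix B, consist of $Q$ products. Each has $kH$ identical keywords and a single clickthru rate $p_j$, and one product is profitable.

The difficulty comes from having both unknowns at once. If profits are known, selecting the profitable product is optimal from the first period. If clickthru rates are known, selecting $\lceil k/p_j\rceil$ keywords of each product identifies it in one period with probability $1-e^{-\Omega(k/Q)}$.

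Part (b) shows that the delay persists when the target prefix of [9] is short. None of this contradicts [9, Theorem 3], which assumes that the probes are clicked. Our bounds measure the time needed to obtain those clicks.

## 4 A Matching Adaptive Algorithm

Fix $0<\epsilon\le1/2$. Since $\sigma$ is only an upper bound, we take $\sigma=0$ or $\sigma\ge1$ throughout this section. Define
$$\delta=\frac{\epsilon}{18},\quad n=\Big\lceil\log_2\frac1\delta\Big\rceil,\quad\theta=\frac{\delta^2}{2Q},\quad\kappa=\frac{2Q}{\theta},\quad D=\begin{cases}Q,&\sigma=0,\\2\sigma^2\kappa\ln(2\kappa),&\sigma\ge1.\end{cases}$$

Express the $x_i$ in a basis of maximum volume chosen among them, padding with zeros if they do not span $\mathbb R^Q$. By Cramer's rule $x_i\in[-1,1]^Q$. The coordinates of $\gamma$ become the ratios of the basis keywords, so $\gamma\in[0,1]^Q$.

If $\sigma=0$, call keyword $i$ *resolved* once $x_i$ lies in the span of the feature vectors clicked so far. If $\sigma\ge1$, call it resolved once $x_i'W^{-1}x_i\le\theta$, where $W=I+\sigma^{-2}\sum xx'$ and the sum is over the clicks so far. Only clicks in Phase 1 below are counted. A resolved keyword stays resolved.

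For a selected set, let $X(u)$ be the cost of its potential clicks up to time $u$. Let $\tau$ be the first time that $X$ exceeds $1-1/k$, or 1 if there is none. All potential clicks up to and including time $\tau$ are served. To *test* a set is to select it for one period and record $\hat m=X(\tau)/\tau$.

> **RESOLVE AND BISECT**
>
> INITIALIZATION: Choose the length $T_1$ of Phase 1.
>
> DESCRIPTION:
>
> - **Phase 1.** In each of $T_1$ periods, select all unresolved keywords. Then estimate the ratio of every resolved keyword. If $\sigma=0$, linearity gives $\hat r_i=r_i$. Otherwise let $\hat\gamma=\sigma^{-2}W^{-1}\sum xY$, where $Y$ is a click's profit divided by its cost, and let $\hat r_i$ be $x_i'\hat\gamma$ clipped to $[0,1]$.
> - **Phase 2.** Give each resolved keyword the level $\max\{1,\lceil2^n\hat r_i\rceil\}$, and let $P_\ell$ contain those of level at least $\ell$. Start with $\ell^-=1$ and $\ell^+=2^n+1$. For $n$ periods, test $P_\ell$ with $\ell=(\ell^-+\ell^+)/2$, setting $\ell^-=\ell$ if $\hat m\ge1$ and $\ell^+=\ell$ otherwise. Let $\hat a<1$ be the value recorded for $P_{\ell^+}$, or 0 if it was never tested. In one more period, test $B=P_{\ell^-}\setminus P_{\ell^+}$ and record $\hat b$.
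>
> OUTPUT: The set $A$ containing $P_{\ell^+}$ and, independently with probability $q=\min\{1,(1-\hat a)/\hat b\}$, each keyword of $B$. Here $q=1$ if $\hat b=0$.

**Theorem 3** *Under Assumption 1, suppose that $k\ge100\delta^{-2}\ln(1/\delta)$ and that one of the following holds:*

*(a) $T_1\ge(1+\delta)(Q+s)$ for an integer $1\le s\le Q$ such that $k\ge\sigma^2(2Q/\delta)^{5Q/s}$;*

*(b) $(2D/T_1+8)\,N^{1/T_1}\le k\delta^2$.*

*Then the output $A$, which is available from period $T_1+n+2$, satisfies $E[Z_A]\ge Z^*-\epsilon$.*

The proof is in Appendix C. It requires no gap between ratios and no assumption that particular keywords are clicked. Taking $s=1$ and $s=Q$, and recalling Theorem 1, gives the following.

**Corollary 1** *Let $\epsilon\le1/64$ and $k\ge100\delta^{-2}\ln(1/\delta)$. If $\sigma=0$, or more generally $k\ge\sigma^2(2Q/\delta)^{5Q}$, then*
$$(1-16\epsilon)Q+\log_2\frac1\epsilon-9\ \le\ T^*(\epsilon,\infty)\ \le\ (1+\epsilon)Q+\log_2\frac1\epsilon+10 .$$
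*Under the weaker noise condition $k\ge\sigma^2(2Q/\delta)^5$, the upper bound holds with $2+\epsilon$ in place of $1+\epsilon$.*

**Corollary 2** *Let $\epsilon\le1/2$, $k\ge\max\{100\delta^{-2}\ln(1/\delta),\ \sigma^4(2Q/\delta)^5\}$ and $N\ge(kQ)^2$. With constants depending only on $\epsilon$,*
$$T^*(\epsilon,N)=\Theta\left(\min\left\{Q,\ \frac{\ln N}{\ln(1+k\ln N/Q)}\right\}\right).$$

*Proof:* Apply Theorem 2(a) with $H=\lfloor N/(kQ)\rfloor\ge N^{1/3}$. Since $Z^*-\epsilon\ge1/3$, we have $T^*\ge1/(3\varphi)$. The lower bound follows from $\varphi\le1/Q+3\ln(1+y)/\ln H$.

The displayed minimum is at least 1, so for the upper bound it suffices to bound $T_1$. Condition (a) allows $T_1=O(Q)$. Now put $z=k\delta^2\ln N/(10D)$ and $T_1=\lceil2\ln N/\ln(1+z)\rceil$. If $T_1>D$, then $T_1>Q$ and condition (a) is already as good up to a constant. Otherwise $v=\ln N/T_1$ satisfies $ve^v\le e^{2v}-1\le z$. Hence $(2D/T_1+8)e^v\le10Dve^v/\ln N\le k\delta^2$, which is condition (b).

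Finally, $\ln(1+z)=\Omega(\ln(1+k\ln N/Q))$, because $D=Q$ when $\sigma=0$ and $D=O(\sqrt k)$ otherwise. ∎

### 4.1 Dependence on the Budget

For noise-free profits, Corollary 2 shows what a larger budget buys. While $k\le Q/\ln N$, the learning time is $\Theta(Q/k)$, so money and time are interchangeable. Once $k\ge Q^2$, it is $\Theta(\min\{Q,\ln N/\ln k\})$. The budget then helps only logarithmically, and does not change the order of the learning time as long as $N\ge k^Q$.

## 5 An Extension to Unbounded Profit-to-Cost Ratios

The model of [9] places no upper bound on the $r_i$. Without such a bound, arbitrarily small noise makes the dependence on $Q$ and $\ln N$ nearly multiplicative.

**Theorem 4** *Replace $r_i\in[0,1]$ by $r_i\ge0$ in Assumption 1, and let $\sigma>0$. For all integers $t\ge1$ and $H\ge2$, there is a distribution over instances with $N=QkH$ keywords and $Z^*\ge1/2$ on which every policy has*
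$$E[Z_{A_t}]\le\frac{1+th/Q}{\ln H},\qquad h=2k\ln Q+\ln(2k+1)+\ln(3+\log_2N)+2 .$$

The proof is in Appendix D. For large $N\ge(kQ)^2$, earning half of $Z^*$ thus takes $\Omega\big(Q\ln N/(k\ln 2Q+\ln\ln N)\big)$ periods. We do not prove a matching upper bound in this setting. For bounded ratios, we leave open the exact dependence on $\epsilon$ at a given $N$, and the case of noisy profits with a small budget.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári, "Improved Algorithms for Linear Stochastic Bandits," NIPS 2011.

[2] N. Alon, A. Bar-Noy, N. Linial, and D. Peleg, "A Lower Bound for Radio Broadcast," *Journal of Computer and System Sciences*, vol. 43, 1991.

[3] P. Auer, "Using Confidence Bounds for Exploitation-Exploration Trade-offs," *Journal of Machine Learning Research*, vol. 3, 2002.

[4] B. Awerbuch and R. Kleinberg, "Adaptive Routing with End-to-End Feedback: Distributed Learning and Geometric Approaches," STOC 2004.

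[5] J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett, and M. I. Jordan, "Parallelizing Contextual Bandits," arXiv:2105.10590.

[6] X. Chen, Y. Wang, and Y. Zhou, "An Optimal Policy for Dynamic Assortment Planning Under Uncapacitated Multinomial Logit Models," arXiv:1805.04785.

[7] K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, vol. 42, 1995.

[8] S. Muthukrishnan, M. Pál, and Z. Svitkina, "Stochastic Models for Budget Optimization in Search-Based Advertising," arXiv:cs/0612072.

[9] P. Rusmevichientong and D. P. Williamson, "An Adaptive Algorithm for Selecting Profitable Keywords for Search-Based Advertising Services," manuscript, July 16, 2007. Preliminary version in EC 2006.

[10] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi, "Near-Optimal Regret Bounds for Contextual Combinatorial Semi-Bandits with Linear Payoff Functions," AAAI 2021.

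## Appendix

When we compare runs of a policy on different instances, they share the same queries and the same internal randomness. Each query also carries a uniform random variable, and its ad, if shown, is clicked when that variable is below the clickthru rate.

## A Proof of Theorem 1

Suppose that $T^*(\epsilon,\infty)=T<\infty$. Put
$$L=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon),\qquad G=Q-1+L,\qquad\eta=\min\{\epsilon,1/(8LTG)\}.$$
There are $G$ ordered groups of keywords: first the *products* $1,\dots,Q-1$, then the *tiers* $1,\dots,L$. Keywords of product $j$ have feature vector $e_j$. Keywords of tier $\ell$ have feature vector $v_\ell e_Q$, where $v_\ell=1/4+\ell/(4L)\le1/2$.

Group $g$ has $n_g$ keywords, where for $g=G,G-1,\dots,1$ we define
$$N_g=1+\sum_{g'>g}n_{g'},\qquad B_g=\frac1\eta\ln\frac{kN_g}{\eta^2},\qquad n_g=\big\lceil ke^{B_g}/\eta\big\rceil .$$
Draw $\xi_g$ uniformly from $[0,B_g]$, independently for each $g$.

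For $1\le J\le L$, *instance $J$* has $\gamma=e_Q$. Its tiers above $J$ are *dead*, with clickthru rate 0. Every other group $g$ is *live*, with clickthru rate $e^{-\xi_g}$. An entire live group has potential clicks at rate at least $k/\eta$. By Markov's inequality for the time of the $k$th one, selecting the group spends the whole budget with probability at least $1-\eta$. Hence $Z^*\ge v_J-\eta$.

Fix a policy that is within $\epsilon$ of $Z^*$ in period $T$ on all instances of this size, and call its execution on instance $J$ *run $J$*. Call a query for group $g$ *marked* if its uniform variable is below $e^{-\xi_g}$, whether or not $g$ is live. In a given run and period, group $g$ is

- *fresh* if it has not been clicked in an earlier period;
- *quiet* if its selected keywords receive no marked query;
- *loud* if its selected keywords receive $k$ marked queries before any query for a later group arrives.

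The argument rests on two lemmas.

**Lemma 1** *With probability at least $3/4$, every fresh group is quiet or loud in every run and every period $t\le T$.*

*Proof:* Fix $J,t,g$. Consider run $J$ with $g$ made dead, and let $a$ be the number of keywords of $g$ that it selects in period $t$. This selection is independent of $\xi_g$ and of the queries in period $t$. Whenever $g$ is fresh, it is also the selection of run $J$.

The selected keywords receive marked queries at rate $\nu=ae^{-\xi_g}$. By the choice of $B_g$, the event $\eta\le\nu\le kN_g/\eta$ has probability at most $\eta$. If $\nu<\eta$, the group is quiet except with probability $\eta$.

If $\nu>kN_g/\eta$, extend the Poisson process beyond time 1. The time of the $k$th marked query then has mean at most $\eta/N_g$. It exceeds 1 with probability at most $\eta/N_g$, and it is preceded by a query for a later group with probability at most $(N_g-1)\eta/N_g$. So the group is loud except with probability $\eta$.

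A union bound gives total failure probability at most $2\eta LTG\le1/4$. ∎

Fix an outcome of all the randomness. After each period, partition the $L$ runs into classes with identical histories.

**Lemma 2** *On the event of Lemma 1, a class splits into at most two classes in each period $t\le T$. In such a period each run receives clicks on at most one fresh product, and on none if its class splits.*

*Proof:* The runs of a class select the same set, so they agree on which groups are fresh, quiet and loud. A group that is not fresh is live in all of them. If every fresh group is quiet, the runs have the same potential clicks, and no fresh group is clicked.

Otherwise let $g$ be the first loud fresh group. The groups before $g$ have the same potential clicks in all runs of the class, and the fresh ones have none.

In the runs where $g$ is live, the budget is exhausted before any later group receives a query. These runs stay together, and $g$ is the only fresh group that can be clicked.

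In the runs where $g$ is dead, all later groups are dead too. These runs also stay together, and no fresh group is clicked.

Both kinds of run can occur only if $g$ is a tier, in which case no fresh product is clicked. ∎

We now complete the proof of the theorem.

*Proof:* The profit of run $J$ in period $T$ is at most $v_J$. If $J$ is not the least member of its final class, this profit equals that of a lower run, so it is at most $v_J-1/(4L)$. The guarantee of the policy therefore gives
$$\mathcal P\{J\text{ is not least in its final class}\}\le4L(\epsilon+\eta)\le1/4 .$$

Next, modify instance $J$ by setting $\gamma_j=1$ for one product $j$, so that $Z^*\ge1-\eta$. If run $J$ has no click on $j$ through period $T$, the modified run is identical to it and earns at most $1/2$ in period $T$. The modified run never earns more than 1 in a period, so this event has probability at most $2(\epsilon+\eta)\le4\epsilon$. By Markov's inequality, with probability at least $3/4$, run $J$ receives clicks on at least $(1-16\epsilon)(Q-1)$ products.

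Let $d=T-(1-16\epsilon)(Q-1)$. Combining these bounds with Lemmas 1 and 2, for each $J$ the following hold together with probability at least $1/4$: the event of Lemma 1 occurs, $J$ is least in its final class, and that class arose through at most $d$ splits.

Since splits are binary, at most $2^d$ final classes arise through at most $d$ splits. Summing over $J$ gives $L/4\le2^d$. Thus $d\ge\log_2(1/\epsilon)-8$, which implies the theorem. ∎

## B Proof of Theorem 2

*Proof of (a):* Product $j\in\{1,\dots,Q\}$ has $kH$ keywords, with feature vector $e_j$ and clickthru rate $p_j=e^{-\xi_j}$. The $\xi_j$ are independent and uniform on $[0,\ln H]$. Let $\gamma=e_J$ for an independent uniform $J$.

Selecting product $J$ gives a Poisson number of potential clicks with mean at least $k$. A Poisson variable $V$ with mean $k$ has $E(k-V)^+=\frac12E|V-k|\le\sqrt k/2$. Hence $Z^*\ge1-1/(2\sqrt k)$.

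Call the execution with $\gamma=0$ the *null run*. It is independent of $J$ and agrees with the true run until product $J$ is clicked. Therefore
$$E[Z_{A_t}]\le\frac1Q\,E[\text{number of products clicked in the null run by the end of period }t].$$
It suffices to show that, in expectation, at most $Q\varphi$ fresh products are clicked in each period of the null run. This is immediate for $y\le1$, because a period has at most $k$ clicks.

Let $y>1$ and $\beta=\max\{1,Q/\ln H\}\le k$. Suppose that $a_j$ keywords of product $j$ are selected. Let $w_j=a_jp_j/\sum_la_lp_l$, with $0/0=0$. Each potential click belongs to product $j$ with probability $w_j$, and only the first $k$ are served. Given the past and the rates, $j$ is therefore clicked with probability at most
$$\min\{1,kw_j\}\le\beta w_j+f(w_j),\qquad f(w)=(\min\{1,kw\}-\beta w)^+ .$$
The terms $\beta w_j$ sum to at most $\beta$.

If $j$ is fresh, the selection equals that of the null run with $j$ made dead. The latter selection is independent of $\xi_j$. Let $\tilde w_j$ be the share computed from it using the true rates, and condition on this selection and on the other rates. Either $\tilde w_j\in\{0,1\}$, where $f$ vanishes, or $\ln(\tilde w_j/(1-\tilde w_j))$ is uniform on an interval of length $\ln H$. Thus
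$$E[\mathbf 1(j\text{ fresh})f(w_j)]\le E[f(\tilde w_j)]\le\frac1{\ln H}\int_0^1\frac{f(w)}{w(1-w)}\,dw\le\frac{1+\ln(k/\beta)}{\ln H}.$$
The last step holds because the integrand is at most $k$ on $(0,1/k)$, at most $1/w$ on $(1/k,1/\beta)$, and zero afterwards. Since $\beta\le1+Q/\ln H$ and $k/\beta\le y$, summing over $j$ gives at most $Q\varphi$. ∎

*Proof of (b):* Give each product two coordinates, and divide it into $H$ bundles of $k$ keywords. In those coordinates, bundle $b$ has features $(\cos(b/H),\sin(b/H))$. Choose a uniformly random bundle $b^*$ of product $J$, set $\gamma$ equal to its feature vector, and raise its clickthru rate to 1. This bundle has ratio 1 and expected cost 1, and all other ratios lie in $[0,1)$.

Use the null run with $\gamma=0$ and the unmodified rates. Let $K$ count its impressions of product $J$ in periods $1,\dots,t$, up to and including the first click on $J$. The probability of such a click equals $E[p_JK]\ge E[K]/H$. By the argument for (a), it is at most $t\varphi$.

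Since $b^*$ is independent of the null run, one of these $K$ impressions falls in $b^*$ with probability at most $E[K]/H\le t\varphi$. Unless one of these two events occurs, the true run agrees with the null run and earns nothing. ∎

## C Proof of Theorem 3

We use four lemmas. The first three concern Phase 1. Call a click *informative* if its keyword is unresolved just before it. Call a period *full* if it has at least $n_0=\lceil k\delta/2\rceil$ clicks.

**Lemma 3** *Phase 1 has at most $D$ informative clicks. Under condition (a), it has fewer than $Q+s$ full periods.*

*Proof:* If $\sigma=0$, each informative click and each full period increases the dimension of the span.

Let $\sigma\ge1$. If we form $W$ from only a subcollection of $l$ clicks, its determinant is at most $(1+l/\sigma^2)^Q$ by Hadamard's inequality. Omitting clicks can only increase $x'W^{-1}x$.

Keep only the $l$ informative clicks. Each multiplies the determinant by at least $1+\theta/\sigma^2\ge e^{\theta/(2\sigma^2)}$. So $z=l/\sigma^2$ satisfies $z\le\kappa\ln(1+z)$. This inequality fails at $z=2\kappa\ln(2\kappa)$, and by concavity it fails beyond that point. Hence $l\le D$.

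Now suppose that there are $Q+s$ full periods, and keep $n_0$ clicks from each. Let $g=n_0\theta/\sigma^2$. Since $\det(I+C)\ge1+\operatorname{tr}C$ for $C\succeq0$, each such period multiplies the determinant by at least $1+g$. Therefore
$$(1+g)^{Q+s}\le(1+\kappa g)^Q\le\kappa^Q(1+g)^Q .$$
But condition (a) gives $g\ge k\delta^3/(4Q\sigma^2)\ge\kappa^{Q/s}$, a contradiction. ∎

Let $M_t$ be the sum of $m_i$ over the keywords unresolved at the start of period $t$.

**Lemma 4** *Under either condition of Theorem 3, $\mathcal P\{M_{T_1+1}>\delta\}\le\delta$.*

*Proof:* Assume (a). If $M_t>\delta$, the number of potential clicks in period $t$ is Poisson with mean at least $k\delta$, and the first $k$ are served. The period therefore fails to be full with probability at most $e^{-k\delta/8}\le\delta^3$. If $M_{T_1+1}>\delta$, Lemma 3 forces at least $T_1-Q-s\ge\delta T_1/2$ such failures. By Markov's inequality, this has probability at most $2\delta^2\le\delta$.

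Assume (b), and let $\tau_t$ be the value of $\tau$ in period $t$. At each time up to $\tau_t$, the conditional rate of spending on informative clicks is the sum of $m_i$ over the currently unresolved keywords. This is at least $M_{t+1}$. Total spending on informative clicks is at most $D/k$, so
$$\sum_{t=1}^{T_1}E[\tau_tM_{t+1}]\le D/k .$$

Let $u=1/(2\max\{1,M_t\})$. Given the past, $X(u)$ has mean at most $1/2$ and variance at most $1/(2k)$. As $\tau_t<u$ implies $X(u)>3/4$, Chebyshev's inequality gives $\mathcal P\{\tau_t<u\}\le8/k$. The quantity $\rho_t=M_{t+1}/\max\{1,M_t\}$ is at most 1, and is at most $2\tau_tM_{t+1}$ when $\tau_t\ge u$. Hence the average $\bar\rho$ of $\rho_1,\dots,\rho_{T_1}$ satisfies
$$E[\bar\rho]\le(2D/T_1+8)/k .$$

If $M_{T_1+1}>\delta$, then $\rho_t\ge\delta M_{t+1}/M_t$ for all $t\le T_1$. Since $M_1\le N/k\le N\delta$, the inequality of arithmetic and geometric means gives $\bar\rho\ge\delta N^{-1/T_1}$. Markov's inequality and condition (b) finish the proof. ∎

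**Lemma 5** *The largest error $\mathcal E=\max|\hat r_i-r_i|$ over resolved keywords satisfies $E[\mathcal E]\le\delta$.*

*Proof:* Only $\sigma\ge1$ needs an argument. We have $\hat\gamma-\gamma=W^{-1}(\zeta-\gamma)$, where $\zeta=\sigma^{-2}\sum x(Y-x'\gamma)$. The selections in Phase 1 do not depend on observed profits. Given the clicks, $\zeta$ therefore has mean zero and covariance at most $W$. It follows that
$$E[(\hat\gamma-\gamma)'W(\hat\gamma-\gamma)]\le Q+\|\gamma\|^2\le2Q .$$
By Cauchy–Schwarz, $E[\mathcal E]\le\sqrt{2Q\theta}=\delta$. ∎

**Lemma 6** *A test of a set $A$ with $m(A)=m$ gives $|\hat m-m|\le\delta\max\{1,m\}$ with probability at least $1-2\delta^3$.*

*Proof:* Let $u_0=\min\{1,2/m\}$. For $|v|\le k$, the inequality $e^z-1-z\le z^2$ on $[-1,1]$ gives
$$\ln E\big[e^{v(X(u_0)-mu_0)}\big]\le v^2u_0\sum_{i\in A}c_im_i\le2v^2/k .$$
Apply Doob's inequality with $v=\pm k\delta/8$. Except with probability $2e^{-k\delta^2/32}\le2\delta^3$, we have $|X(u)-mu|\le\delta/2$ for all $u\le u_0$.

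On this event $\tau\le u_0$, so $|\hat m-m|\le\delta/(2\tau)$. This suffices if $\tau=1$. If $\tau<1$, then $m\tau\ge1-1/k-\delta/2\ge1/2$, and the error is at most $\delta m$. ∎

We now complete the proof of the theorem.

*Proof:* Since $n+1\le1/\delta$, with probability at least $1-2\delta$ we have $M_{T_1+1}\le\delta$ and all tests are accurate in the sense of Lemma 6. Condition on such a history. Let $z_i$ be the probability that $i\in A$. Put $a=m(P_{\ell^+})$, $b=m(B)$ and $w=\sum_im_iz_i=a+qb$.

From $\hat a<1$ and $q\hat b\le1$, accuracy gives $|\hat a-a|\le2\delta$ and $q|\hat b-b|\le2\delta$. Hence $w\le1+4\delta\le2$, and $w\ge1-4\delta$ if $q<1$. If $q=1$ and $\ell^->1$, the test of $P_{\ell^-}$ gives $w\ge1-\delta$. In the remaining case, $A$ contains every resolved keyword.

By [9, Lemma 8],
$$Z^*\le Z^{LP}=\max\Big\{\sum_ir_im_iy_i:\ \sum_im_iy_i\le1,\ 0\le y_i\le1\Big\}.$$
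Deleting the unresolved keywords lowers this value by at most $\delta$. Replacing each $r_i$ by its level divided by $2^n$ changes it by at most $\mathcal E+\delta$. The vector $z$ is greedy for these rounded ratios, so by the previous paragraph it is within $4\delta$ of the optimal value of the rounded program. Returning to the true ratios costs at most $w(\mathcal E+\delta)$. Therefore
$$\sum_ir_im_iz_i\ge Z^*-8\delta-3\mathcal E .$$

For a fixed set $A$, optional stopping gives $E[Z_A]\ge E[\tau]\sum_{i\in A}r_im_i$ and $E[X(\tau)]=m(A)E[\tau]$. Since $r_i\le1$,
$$\sum_{i\in A}r_im_i-E[Z_A]\le E[X(1)-X(\tau)]\le E\big(X(1)-1+1/k\big)^+ .$$
Over the random choice of $A$, the variable $X(1)$ has mean $w$ and variance at most $\sum_iz_i(c_im_i+m_i^2)\le4/k$. The right side thus averages to at most $4\delta+1/k+2/\sqrt k\le5\delta$.

On these histories the loss is at most $13\delta+3\mathcal E$, and on the others it is at most 1. By Lemma 5, the expected loss is at most $13\delta+3\delta+2\delta=\epsilon$. ∎

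## D Proof of Theorem 4

*Proof:* Take $c_i=1/k$, $\mu\lambda_i=1$ and $\sigma_i=\sigma/k$. Each of $Q$ products has $H$ bundles of $k$ keywords. Bundle $b$ of product $j$ has feature vector $R^be_j$, where $R>1$ is chosen below.

Draw $b_1,\dots,b_Q$ independently and uniformly from $\{1,\dots,H\}$. Bundles $b\le b_j$ of product $j$ have clickthru rate 1, and the others have rate 0. Let $\gamma=R^{-b_J}e_J$ for an independent uniform $J$. Bundle $b_J$ of product $J$ has ratio 1, so $Z^*\ge1/2$. Every other keyword that can be clicked has ratio at most $1/R$.

Until that bundle is clicked, the first $t$ periods can be coupled with the null run $\gamma=0$, except with probability $kt/(R\sigma)$. Indeed, there are at most $kt$ observed ratios, and they are Gaussian with standard deviation $\sigma$ and means differing by at most $1/R$. Let $\hat b_j$ be the highest bundle of product $j$ clicked in these periods of the null run, or 0 if there is none. Then
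$$E[Z_{A_t}]\le\frac1Q\sum_j\mathcal P\{\hat b_j=b_j\}+\frac{1+kt/\sigma}{R}.\tag{1}$$

Let $\omega$ consist of the queries, their times, the noise and the policy's randomness. It is independent of $(b_1,\dots,b_Q)$. In a given period of the null run, let $l\ge0$ be the largest integer such that $k$ potential clicks arrive by time $2^{-l}$, with $l=0$ if there is no such integer. Let $K_j$ count the potential clicks of product $j$ by that time, and let $K=\sum_jK_j$.

Given $\omega$ and the past, $(l,K_1,\dots,K_Q)$ determines everything observed in the period. This is because the potential clicks of product $j$ by time $2^{-l}$ are the $K_j$ queries for its selected keywords with the lowest bundle indices.

We have $E[l]\le\sum_{i\ge1}\min\{1,N2^{-i}\}\le2+\log_2N$. Also $E[K]\le2k$, since the expected number of potential clicks between the time of the $k$th one and twice that time is $k$. A nonnegative integer variable with mean $v$ has entropy at most $1+\ln(1+v)$. Given $K$, the counts take at most $Q^K$ values. Each period therefore contributes entropy at most $h$.

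The $b_j$ are independent, so their mutual informations with $\omega$ and the history sum to at most $th$. Fano's inequality gives
$$\sum_j\mathcal P\{\hat b_j=b_j\}\le\frac{th+Q\ln2}{\ln H}.$$
Substitute this in (1), and choose $R$ so large that the last term of (1) is at most $(1-\ln2)/\ln H$. ∎
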